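# Optimising Implicitly with Noisy Data: Tight Bounds for Boxes and Parallelotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

OptimisePAC estimates the optimum of a linear program from interval-valued examples without learning the constraints. It only asks whether the examples entail bounds on the objective. We determine how accurate any such method can be when $m$ examples are drawn uniformly from an unknown centred parallelotope in $\mathbb R^n$, and each fixes the objective to within a fraction $\omega\le 1/2$ of the optimum. For $m$ between a constant and $e^{cn}$, the best worst-case approximation ratio is
$$1+\Theta(\min\{\chi,\sqrt\chi\}),\qquad \chi=\frac{n}{\ln m\cdot\ln\min\{m,1/\omega\}}.$$
The lower bound holds for axis-parallel boxes, where the error of an explicit learner does not grow with $n$. It follows that OptimisePAC is optimal up to a constant factor at any fixed $\omega>0$. On exact data it is not: it needs $e^{\Omega(n)}$ examples for a factor-two approximation, while $e^{\Theta(\sqrt n)}$ are necessary and sufficient. Finally, for exact data and $m\ge Cn^5$, learners that query $r$ adaptively chosen linear forms, including the objective, have best ratio $\Theta(1+\sqrt{n-r}/\ln m)$.

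## 1 Introduction

The constraints of an optimisation problem are often known only through records of feasible solutions. One can fit constraints to the records and solve the resulting model, as IncaLP does [Schede et al., 2019]. Alternatively, one can answer questions from the records directly. This is the approach of implicit learning [Khardon and Roth, 1997; Juba, 2013] in PAC-Semantics [Valiant, 2000], which Mocanu et al. [2020] brought to arithmetic theories.

Rader et al. [2021] extended it to examples that are blurred into intervals. They also introduced OptimisePAC, a binary search for the strongest bound on the objective that most examples entail. Their theorem concerns the validity of that bound under the data distribution. Their experiments, in two to six dimensions, measure its distance from the true optimum, and on a noiseless benchmark find it comparable with that of IncaLP.

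In this work, we ask how small that distance can be made. A high quantile of the objective can lie far below the optimum. However, the entailment queries of OptimisePAC give access to the whole empirical distribution of the objective, and a better algorithm might extrapolate from it. We settle how far such extrapolation can go for uniform examples from centred parallelotopes, the linear images of a cube. The knowledge base is empty throughout.

### 1.1 Contributions for Queries about the Objective

1. Constructing two boxes that such queries cannot distinguish, and whose optima differ by a factor $1+\Omega(\min\{\chi,\sqrt\chi\})$ (Theorem 11).
2. Giving an efficient algorithm with a matching ratio (Theorem 6).

Both results cover all $\omega\in[0,1/2]$ and all sample sizes from a constant up to $e^{cn}$. The blurring is worst-case. The two extreme noise levels give the following ratios.

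| | Exact examples | Fixed $\omega>0$ |
|---|---|---|
| OptimisePAC | $\Theta(\sqrt{n/\ln m})$ | $\Theta(\sqrt{n/\ln m})$ |
| Best learner querying only the objective | $\Theta(1+\sqrt n/\ln m)$ | $\Theta(\sqrt{n/\ln m})$ |

### 1.2 Contributions for More General Queries

1. Proving that learners with $r$ adaptively chosen linear forms have ratio $\Omega(1+\sqrt{n-r}/\ln m)$ on parallelotopes, even from exact examples (Theorem 13).
2. Attaining this ratio from $m\ge Cn^5$ exact examples, without recovering any constraint (Theorem 15).

With polynomially many examples, a constant ratio therefore requires queries that span all but $O(\log^2 n)$ dimensions. All our lower bounds are information-theoretic.

## 2 Preliminaries

We write $c,C$ for positive absolute constants that may change between occurrences. The constant $m_0$ is sufficiently large, and $c_0>0$ is sufficiently small.

### 2.1 Linear Programs and Blurring

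An *instance* consists of a known nonzero linear objective $f$ and an unknown feasible region $K=A[-1,1]^n$, with $A$ invertible. Examples are independent copies of $X=AU$, where $U$ is uniform on $[-1,1]^n$. After changing the signs of some columns of $A$,
$$f(X)=S_a:=\sum_i a_iU_i,\qquad a_i\ge0,\qquad V:=\max_K f=\|a\|_1 .$$
A *box instance* has $K=\prod_i[-a_i,a_i]$ and $f=\sum_i x_i$. We write $\|a\|_{(s)}$ for the sum of the $s$ largest entries of $a$.

Following Rader et al., a *blurring process* replaces each example $X$ by a random product of intervals $\phi\ni X$. The process is unknown and may depend on $X$. It has *width* $\omega$ if the interval $f(\phi)$ always has length at most $\omega V$. For the $j$th example, we denote the hidden objective value by $Y_j$ and this interval by $[Y_j^-,Y_j^+]$.

Throughout, $0\le\omega\le1/2$, $m\ge m_0$, and
$$k=\ln m,\qquad \ell=\ln\min\{m,1/\omega\},\qquad \chi=n/(k\ell).$$

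### 2.2 Implicit Learners

DecidePAC, with validity parameter $\epsilon$, accepts the query $f\le b$ when at most $\lfloor\epsilon m\rfloor$ examples fail to entail it. OptimisePAC searches for the least accepted $b$. Apart from rounding, which we ignore, it returns the $(\lfloor\epsilon m\rfloor+1)$th largest $Y_j^+$.

**Definition 1 (Learners).** A *value learner* knows $n$ and $\omega$ and receives the $m$ intervals $[Y_j^-,Y_j^+]$. A *rank-$r$ learner* works with exact examples. It receives the values of $f$ on all examples, and then chooses $r-1$ further linear forms adaptively, receiving the values of each on all examples.

Learners may be randomised and have unlimited computing power. A value learner can simulate any number of DecidePAC calls on formulas about $f$. Conversely, entailment queries recover its input to any precision by bisection. A rank-$n$ learner can see the entire sample.

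**Definition 2 (Ratio).** A learner has *ratio* $\rho$ if, for every instance and every permitted blurring process, its output satisfies $V/\rho\le\hat V\le V$ with probability at least $2/3$.

The upper inequality says that the reported value is attainable.

### 2.3 Analytic Tools

The variable $S_a$ is symmetric and log-concave, so its tail $G_a(y)=\Pr[S_a>y]$ is log-concave, with $G_a(0)=1/2$. Hence, for $y,w\ge0$ and $t\ge1$,
$$2G_a(ty)\le(2G_a(y))^t,\qquad G_a(y+w)\le 2G_a(w)\,G_a(y).\tag{1}$$
Also,
$$\mathbb E e^{zS_a}\le e^{z^2\|a\|_2^2/2},\qquad 2G_a(w)\le e^{-w^2/(2\|a\|_2^2)}.\tag{2}$$
The first bound is Hoeffding's lemma. The second follows by replacing the $U_i$, one at a time, with standard Gaussians [Birnbaum, 1948]. Indeed, $|U_i|$ is stochastically smaller than the absolute value of a standard Gaussian, and $\Pr[|Z+u|>w]$ is nondecreasing in $|u|$ for symmetric log-concave $Z$.

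We write $\operatorname{Var}(g)$ for the total variation of a function. Bernstein's inequality states that a trigonometric polynomial $g$ of degree at most $d$ satisfies $\operatorname{Var}(g)\le d\int_0^{2\pi}|g|$ over one period.

## 3 Use Case Example

A building has $n$ appliances. The load of appliance $i$ deviates from its nominal value by an independent uniform amount in $[-a_i,a_i]$, where $a_i$ is unknown. We want the largest possible total deviation $V$.

An explicit learner reads every appliance. It estimates $a_i$ by twice the mean absolute deviation, using interval midpoints, and adds up the estimates. Blurring changes the sum by at most $\omega V$, and sampling contributes a standard deviation of at most $V/\sqrt{3m}$. Neither relative error grows with $n$.

A value learner reads only the main meter. If $n=1000$ and all $a_i=1$, then $V=1000$. Yet by (2), a million exact readings all lie below $200$ with probability $0.99$, and so does the output of OptimisePAC.

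To do better, the learner must use the shape of the distribution, whose cumulants are multiples of the even power sums of $a$. A few of these do not determine $V$. The vectors $(0,7,7)$ and $(3,5,8)$ have equal sums of squares and equal sums of fourth powers, but their optima are $14$ and $16$. The next two sections determine how much can be inferred from a finite, blurred sample.

## 4 Extending OptimisePAC

Let $L(z)=\ln\mathbb E e^{zS_a}$. Let $\mathcal T$ be the multiset of numbers $\pi j/a_i$, for integers $j\ge1$ and $a_i>0$. Euler's product for $\sinh$ gives
$$L(z)=\sum_i\ln\frac{\sinh a_iz}{a_iz}=\sum_{t\in\mathcal T}\ln(1+z^2/t^2).\tag{3}$$
Thus $L$ is analytic for $\operatorname{Re}z>0$, and $L'(z)\to V$ as $z\to+\infty$. We will estimate $L$ on a real interval and extrapolate its derivative to infinity.

**Lemma 3 (Sampling).** With probability at least $0.99$, the value $Y^*=\max_jY_j$ is positive and, for all $B\ge Y^*$ and $0<z\le k/(6B)$,
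$$\Big|\ln\Big(\frac1m\sum_je^{zY_j}\Big)-L(z)\Big|\le6m^{-1/6}.$$
In particular, $L(k/(6B))\le k/3$.

**Proof.** The empirical tail function is uniformly within $t$ of $G_a$, except with probability $2e^{-2mt^2}$ [Massart, 1990]. Take $t=2/\sqrt m$. Then $2G_a(B)\le4/\sqrt m\le m^{-1/3}$ for all $B\ge Y^*$, so $Y^*>0$.

Write $\mathbb Ee^{zS_a}=\int_{\mathbb R}ze^{zy}G_a(y)\,dy$, and likewise for the empirical mean. Splitting at $B$ and using (1), the two differ by at most
$$\frac{2e^{zB}}{\sqrt m}+\int_1^\infty zBe^{zBt}m^{-t/3}\,dt\le3m^{-1/6}.$$
Since $\mathbb Ee^{zS_a}\ge1$, their logarithms differ by at most $6m^{-1/6}$. The empirical logarithm is at most $zB\le k/6$, which gives the last claim. ∎

This already determines the accuracy of OptimisePAC.

**Proposition 4.** Let $m\le e^n$. With $\epsilon<1/m$ and its output divided by $1+\omega$, OptimisePAC has ratio $O(\sqrt{n/k})$. For every $\epsilon$, its ratio is $\Omega(\sqrt{n/k})$, even on exact examples from a box.

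**Proof.** The function $\ln(\sinh u/u)$ is convex and at least $c\min\{u^2,u\}$ for $u\ge0$. Hence $L(z)\ge c\min\{V^2z^2/n,\,Vz\}$. Lemma 3 at $z=k/(6Y^*)$ gives $Y^*\ge c\sqrt{k/n}\,V$. For $\epsilon<1/m$, the undivided output lies in $[Y^*,(1+\omega)V]$.

Conversely, take exact examples with $a=(1,\dots,1)$. By (2), with probability $0.99$ the output is at most $Y^*\le\sqrt{2n\ln(100m)}$, while $V=n$. ∎

To extrapolate, fix $z_0>0$ and an integer $d\ge1$. For $|\zeta|<1$, put
$$z(\zeta)=z_0\frac{1+\zeta}{1-\zeta},\qquad L'(z(\zeta))=\sum_{j\ge0}\gamma_j\zeta^j.$$
The point $z=\infty$ corresponds to $\zeta=1$. We sum the series there using the Jackson kernel
$$J(\theta)=\kappa\Big(\frac{\sin(d\theta/2)}{\sin(\theta/2)}\Big)^4=J_0+2\sum_{j=1}^{2d-2}J_j\cos j\theta,\qquad\kappa=\frac3{d(2d^2+1)}.$$
Here $J_0=1$, $|J_j|\le1$ and $d^{-3}\le\kappa\le\frac32d^{-3}$.

**Lemma 5 (Extrapolation).** Let $H=\sum_{j=0}^{2d-2}J_j\gamma_j$ and $\Lambda=dz_0$. Then $H\le4V$ and $|H-V|\le19n/\Lambda$. Moreover, for $1\le s\le n$,
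$$\|a\|_{(s)}\le\max\{40H,\sqrt{40sH/\Lambda}\}.$$

**Proof.** Substituting $t=z_0\cot(\theta/2)$ and $z=z(\zeta)$ gives
$$\frac{2z}{z^2+t^2}=\frac{2\sin^2(\theta/2)}{z_0}\cdot\frac{1-\zeta^2}{1-2\zeta\cos\theta+\zeta^2}.$$
The last factor equals $1+2\sum_{j\ge1}\zeta^j\cos j\theta$. By (3), therefore, $H=\sum_ih(a_i)$, where $h(0)=0$ and
$$h(u)=\sum_{j\ge1}R(\pi j/u),\qquad R(t)=\frac{2\sin^2(\theta/2)J(\theta)}{z_0}=\frac{2z_0J(\theta)}{z_0^2+t^2}.$$

We have $\int_0^\infty R\,dt=\int_0^\pi J\,d\theta=\pi$. Comparing this integral with its Riemann sum gives $|h(u)-u|\le\operatorname{Var}(R)$. The even trigonometric polynomial $\sin^2(\theta/2)J(\theta)$ has degree below $2d$. It is nonnegative and at most $\kappa\sin^2(d\theta/2)/\sin^2(\theta/2)$, whose mean is $\kappa d$. Bernstein's inequality on half a period now gives
$$|h(u)-u|\le\frac2{z_0}\cdot2d\cdot\pi\kappa d\le\frac{19}\Lambda.$$
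This proves the bound on $|H-V|$.

Since $J\le3d/2$, we also have $R(t)\le3\Lambda/t^2$, and so $h(u)\le\Lambda u^2/2$. Using this when $\Lambda u\le8$, and the previous bound otherwise, gives $h(u)\le4u$. Hence $H\le4V$.

Finally, $t\ge\Lambda$ implies $\theta\le2/d$. Then $J(\theta)\ge d\sin^4(1)\ge d/2$, so $R(t)\ge\Lambda/(2t^2)$. Summing over $j\ge\lceil\Lambda u/\pi\rceil$ yields
$$h(u)\ge\frac{\Lambda u^2}{20(1+\Lambda u)}.$$
The right side is convex in $u$. Jensen's inequality on the $s$ largest entries gives
$$H\ge\frac{\Lambda\|a\|_{(s)}^2}{20(s+\Lambda\|a\|_{(s)})},$$
which implies the last claim. ∎

Algorithm 1 estimates $H$ by interpolation. Its absolute constant $C_1$ is fixed by (5) below. It uses $O(m\log m)$ real operations, counting exponentials and logarithms.

> **Algorithm 1: ExtrapolatePAC**
>
> **Input:** $n$, $\omega$, and intervals $[Y_j^-,Y_j^+]$ for $1\le j\le m$.
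> **Output:** an estimate $\hat V$ of the optimum.
>
> 1. Set $B\leftarrow\max_j\max\{Y_j^+,\ e^\ell(Y_j^+-Y_j^-)\}$. If $B=0$, return $0$.
> 2. Set $z_0\leftarrow k/(12B)$ and $d\leftarrow\lceil\ell/120\rceil$.
> 3. Let $p$ be the polynomial of degree at most $6d$ that interpolates $\ln\big(\frac1m\sum_je^{z(\zeta)Y_j^+}\big)$ at $6d+1$ equally spaced points from $-1/30$ to $1/30$.
> 4. Let $\tilde\gamma_j$ be the coefficients of $(1-\zeta)^2p'(\zeta)/(2z_0)$. Set $\tilde H\leftarrow\sum_{j=0}^{2d-2}J_j\tilde\gamma_j$.
> 5. Return $\max\{B/2,\ (\tilde H-C_1B)/4,\ \tilde H-C_1B2^{-d}-19n/(dz_0)\}$.

**Theorem 6 (Upper bound).** With probability at least $0.99$, ExtrapolatePAC returns $\hat V\le V$ such that, for all $0\le s\le n$,
$$\|a\|_{(s)}\le C\Big(1+\sqrt{s/(k\ell)}\Big)\hat V.\tag{4}$$
If $m\le e^n$, its ratio is $1+O(\min\{\chi,\sqrt\chi\})$.

**Proof.** Assume the event of Lemma 3. Since $\omega\le e^{-\ell}$, we have $Y^*\le B\le2V$. Also $0\le Y_j^+-Y_j\le e^{-\ell}B$.

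Put $g(\zeta)=L(z(\zeta))$. On $|\zeta|\le1/3$ we have $|z(\zeta)|\le2z_0$ and $|\arg z(\zeta)|<\pi/4$. For $\operatorname{Re}v\ge0$,
$$|\ln(1+v)|\le\int_0^1\frac{|v|\,dt}{|1+tv|}\le\sqrt2\ln(1+|v|).$$
So (3) and Lemma 3 give $|g|\le\sqrt2L(2z_0)\le k$ on this disc. The values interpolated in step 3 differ from those of $g$ by at most
$$ke^{-\ell}/6+6m^{-1/6}\le Cke^{-20d}.$$

Let $q=6d$ and $|\zeta|\le1/30$. Each node is within $2/30$ of $\zeta$, and at least $9/30$ from the circle of radius $1/3$. Hermite's remainder formula on that circle bounds the error of exact interpolation by $k(2/9)^q$. The absolute values of the Lagrange basis polynomials at $\zeta$ sum to at most
$$\sum_{i=0}^q\frac{q^q}{i!\,(q-i)!}=\frac{(2q)^q}{q!}\le6^q.$$
By Cauchy's estimate, the Taylor coefficients of $p-g$ up to order $2d$ are therefore at most
$$Ck\,30^{2d}\big((2/9)^{6d}+6^{6d}e^{-20d}\big)\le Ck8^{-d}$$
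in absolute value. Since $L'(z(\zeta))=(1-\zeta)^2g'(\zeta)/(2z_0)$, it follows that
$$|\tilde H-H|\le Cd^2B8^{-d}\le C_1B2^{-d}.\tag{5}$$

By Lemma 5, all three candidates in step 5 are at most $V$. The first two give $B\le2\hat V$ and $H\le C\hat V$. As $\Lambda\ge ck\ell/B$, the last claim of Lemma 5 proves (4).

If $k\le n$, then $2^{-d}\le C/\ell\le C\chi$, so the third candidate is at least $(1-C\chi)V$. This gives the stated ratio when $\chi$ is below a small constant. Otherwise use (4) with $s=n$. ∎

## 5 Constructing Hard Linear Programs

We now build boxes with nearly the same objective distribution and different optima. We first match the even power sums of two weight vectors. We then combine many such pairs, so that blurring can hide the remaining difference.

Matching moments is easy if a weight may occur a fractional number of times. The next lemma makes the multiplicities integral at a small cost. It is a variant of Kane's [2015] result on equal-weight quadrature that also controls the $\ell_1$ norm.

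**Lemma 7 (Rounding).** Let $D\ge1$ be an integer and $\mu_0$ a measure on $[0,1]$ of finite integer mass. Let $\alpha$ be the law of $|\cos\theta|$ for uniform $\theta$, and let $\mu=\mu_0+20D\alpha$ have mass $N$. There are $v_1,\dots,v_N\in[0,1]$ with
$$\sum_iv_i^j=\int u^j\,d\mu\quad\text{for even }j\le D,\qquad\Big|\sum_iv_i-\int u\,d\mu\Big|\le8.$$

**Proof.** Let $\lambda$ be the uniform probability measure on the circle $[0,2\pi)$. Transfer $\mu_0$ to the circle by $\arccos$ and add $20D\lambda$. The resulting measure $\nu$ has image $\mu$ under $|\cos|$.

Let $Q=2F_{2D}-F_D$, where $F_D(\theta)=\sum_{|j|<D}(1-|j|/D)e^{ij\theta}\ge0$ is the Fejér kernel. The Fourier coefficients of $Q$ equal $1$ for $|j|\le D$, and $\int|Q|\,d\lambda\le3$. Bernstein's inequality gives $\operatorname{Var}(Q)\le12\pi D$. For a signed measure $\sigma$, write $(Q*\sigma)(\theta)=\int Q(\theta-\theta')\,d\sigma(\theta')$.

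Let $\mathcal Q$ be the compact convex set of real trigonometric polynomials $q$ of degree below $2D$, with mean zero and $|q|\le19D$. For $q\in\mathcal Q$, the measure $\nu+q\lambda$ has mass $N$ and dominates $D\lambda$. Let $\theta_i(q)$ be the first point where its distribution function reaches $i-1/2$. The domination makes $\theta_i$ continuous in $q$.

The signed measure
$$\sigma_q=\nu+q\lambda-\sum_{i=1}^N\delta_{\theta_i(q)}$$
has mass zero, and its distribution function is bounded by $1/2$ in absolute value. Integration by parts gives $|\int g\,d\sigma_q|\le\operatorname{Var}(g)/2$ for continuous periodic $g$. In particular, $|Q*\sigma_q|\le6\pi D<19D$. So $q\mapsto Q*\sigma_q$ maps $\mathcal Q$ continuously into itself, and has a fixed point by Brouwer's theorem.

At this fixed point, because $Q$ is even,
$$\int g\,d\nu-\sum_ig(\theta_i)=\int\big(g-Q*(g\lambda)\big)\,d\sigma_q.$$
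For $g=\cos^j\theta$ with $j\le D$, the integrand vanishes. For $g=|\cos\theta|$, it has variation at most $4\operatorname{Var}(g)=16$. Take $v_i=|\cos\theta_i|$. ∎

**Lemma 8 (One block).** Let $D\ge4$ be even and $n_0\ge CD$, with $C$ sufficiently large. There are $a^\circ,b^\circ\in[0,1]^{n_0}$ such that

- $\|a^\circ\|_1\le27D$ and $\|a^\circ\|_2^2=\|b^\circ\|_2^2\le27D$;
- $\|b^\circ\|_1-\|a^\circ\|_1\ge c\min\{n_0/D,\sqrt{n_0}\}$;
- $d_{\rm TV}(S_{a^\circ},S_{b^\circ})\le Ce^{-cD}$.

**Proof.** Put $M=n_0/4$ and $x_0=\min\{1/(8D),M^{-1/2}\}$. The positive zeros of the Chebyshev polynomial $T_D$ are
$$x_j=\sin\frac{(2j-1)\pi}{2D}\ge\frac{2j-1}D,\qquad1\le j\le D/2,$$
and $|T_D'(x_j)|\ge D$. Lagrange interpolation at the points $\pm x_j$ shows that every odd polynomial $q$ of degree below $D$ satisfies
$$q(x_0)=\sum_{j\ge1}\beta_jq(x_j),\qquad\beta_j=\frac{2x_0T_D(x_0)}{T_D'(x_j)(x_0^2-x_j^2)}.$$
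Here $|\beta_j|\le3x_0D/(2j-1)^2$, so $\sum_j|\beta_j|\le4x_0D\le1/2$.

Consider the signed measure
$$\tau=M\Big(\delta_{x_0}-\sum_{j\ge1}\frac{x_0\beta_j}{x_j}\delta_{x_j}\Big),$$
with positive and negative parts $\tau^+$ and $\tau^-$. Its moments of orders $2,4,\dots,D$ vanish. Each part has mass at most $n_0/2$, and
$$\int u\,d\tau\ge\frac{Mx_0}2,\qquad\int u\,d\tau^-\le4Mx_0^2D\le4D.$$

Round the masses of $\tau^-$ and $\tau^+$ up to integers by adding atoms at zero, and apply Lemma 7 to each. Append $D$ ones to both vectors, and pad them with zeros to length $n_0$. Call the results $a^\circ$ and $b^\circ$, respectively. Their power sums of orders $2,4,\dots,D$ agree. Moreover,
$$\|a^\circ\|_1\le4D+20D+8+D\le27D,\qquad\|b^\circ\|_1-\|a^\circ\|_1\ge Mx_0/2-16.$$
This proves the first two claims.

The characteristic function of $S_a$ is $\prod_i\operatorname{sinc}(a_it)$, where $\operatorname{sinc}y=\sin(y)/y$. The Taylor series of $\ln\operatorname{sinc}y$ is even, and its coefficient of $y^{2j}$ is at most $2\pi^{-2j}$ in absolute value. For $|t|\le1$, the logarithms of the two characteristic functions therefore differ by at most $CD\pi^{-D}$. So do the functions themselves, since they lie in $(0,1]$. For $|t|\ge1$, the appended ones bound both by $0.85^{D-2}t^{-2}$ in absolute value.

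By Fourier inversion, the densities differ by at most $Ce^{-cD}$ everywhere. To obtain the total variation distance, integrate the excess of the first density over the second. This excess vanishes outside $[-27D,27D]$, which proves the third claim. ∎

One block with $D$ of order $\ln m$ suffices for exact examples. For blurred examples, we use many blocks with a smaller $D$. The resulting distributions need not be close in total variation, but their quantiles stay close far into the tails.

**Lemma 9 (Many blocks).** There is an absolute constant $\Gamma\ge6$ with the following property. Let $a$ consist of $N$ copies of $a^\circ$ and $ND$ entries equal to $\Gamma$. Define $b$ in the same way from $b^\circ$. Then $S_a$ and $S_b$ have a coupling with
$$\Pr\big[\,|S_a-S_b|>Ce^{-cD}\|a\|_1\,\big]\le e^{-ND/64}.$$

**Proof.** Put $T=ND$ and $y_0=\Gamma T/4$. Change $a$ into $b$ one block at a time. Consecutive sums have the form $Z+S_{a^\circ}$ and $Z+S_{b^\circ}$, where $Z$ is independent of the changed block and includes the $T$ terms of weight $\Gamma$.

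Let $G$ be the tail function of $Z$. Those $T$ terms all exceed $\Gamma/2$ with probability $4^{-T}$, and the rest of $Z$ is symmetric. Hence $2G(2y_0)\ge4^{-T}$. The slope of the convex function $-\ln G$ on $[0,y_0]$ is thus at most $T\ln(4)/y_0\le6/\Gamma$. By convexity again,
$$G(y-u)\le G(y)e^{6|u|/\Gamma}\qquad(0\le y\le y_0,\ u\in\mathbb R).$$

Let $p_a,p_b$ be the densities of the two blocks. Both consecutive sums exceed $y$ with probability at least $G(y)/2$. For $0\le y\le y_0$, these probabilities are therefore within a factor $1+\beta$ of each other, where
$$\beta=2\int|p_a(u)-p_b(u)|\,e^{6|u|/\Gamma}\,du.$$
By Cauchy–Schwarz, Lemma 8 and (2),
$$\beta^2\le4\int|p_a-p_b|\cdot\int(p_a+p_b)e^{12|u|/\Gamma}\le Ce^{-cD}e^{1944D/\Gamma^2}.$$
Fix $\Gamma$ large enough that $\beta\le Ce^{-cD}$. After $N$ replacements, $G_a$ and $G_b$ are within a factor $e^{N\beta}$ on $[0,y_0]$.

Let $\sigma^2=\|a\|_2^2=\|b\|_2^2\le2\Gamma^2T$, and put $w=\sigma\sqrt{2N\beta}$. By (1) and (2), shifting a nonnegative argument by $w$ multiplies either tail by at most $e^{-N\beta}$. Thus
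$$G_a(y+w)\le G_b(y),\qquad G_b(y+w)\le G_a(y)\qquad(0\le y\le y_0).$$

Couple the sums by their quantiles, so that $G_a(S_a)=G_b(S_b)$. They then have the same sign. Suppose $0\le S_a\le y_0$. The second inequality gives $S_b\le S_a+w$. If $S_b<S_a$, the first gives $S_a\le S_b+w$. Negative values are symmetric.

Finally, (2) gives $\Pr[|S_a|>y_0]\le e^{-T/64}$, and $w\le2\sqrt\beta\,\Gamma T\le2\sqrt\beta\,\|a\|_1$. ∎

**Proposition 10 (Hard pair).** If $m\le e^{c_0n}$, there are $a,b\in(0,\infty)^n$ and a coupling of $S_a$ and $S_b$ such that
$$\frac{\|b\|_1}{\|a\|_1}\ge1+c\min\{\chi,\sqrt\chi\},\qquad\Pr\big[\,|S_a-S_b|>\omega\|a\|_1\,\big]\le\frac1{10m}.$$

**Proof.** For a large constant $C_2$, set
$$D=2\lceil C_2\ell\rceil,\qquad N=\lceil k/\ell\rceil,\qquad n_0=\lfloor n/(2N)\rfloor.$$
Since $\ln2\le\ell\le k$, we have $2C_2k\le ND\le Ck$. For small enough $c_0$, it follows that $ND\le n/2$, that Lemma 8 applies, and that $n_0/D^2\ge c\chi$.

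Take $a,b$ from Lemma 9, padded with zeros to length $n$. Then $\|a\|_1\le CND$ and $\|b\|_1-\|a\|_1\ge cN\min\{n_0/D,\sqrt{n_0}\}$. This gives the required ratio.

If $\omega>1/m$, then $\omega=e^{-\ell}$. For large $C_2$, Lemma 9 couples the sums to within $\omega\|a\|_1/2$, except with probability $1/(20m)$. If $\omega\le1/m$, then $\ell=k$ and $N=1$. Lemma 8 gives $d_{\rm TV}(S_a,S_b)\le1/(20m)$, and we use a maximal coupling.

Finally, replace zero entries by sufficiently small positive numbers. This changes each sum by an arbitrarily small amount, both pointwise and in total variation. The slack above absorbs the change. ∎

**Theorem 11 (Lower bound).** If $m\le e^{c_0n}$, every value learner has ratio at least $1+c\min\{\chi,\sqrt\chi\}$, even on box instances.

**Proof.** Take the two boxes given by Proposition 10. When the coupled values differ by at most $\omega\|a\|_1$, both instances show the interval between them. Otherwise, each shows its own exact value.

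Each instance can do this with a blurring process of width $\omega$. Given $X$, draw the other value from its conditional law given $f(X)$. Then widen the first coordinate of $X$ so that $f(\phi)$ is the required interval.

The two lists of $m$ intervals coincide with probability at least $0.9$. For a ratio below $\|b\|_1/\|a\|_1$, the acceptable outputs for the two instances are disjoint. Success probability $2/3$ on both would require total variation distance at least $1/3$ between the inputs. ∎

Theorems 6 and 11 with $\omega=0$ give the sample complexity for exact data.

**Corollary 12.** For $C/n\le\eta\le1$, the least number of exact examples with which a value learner attains ratio $1+\eta$ is $\exp(\Theta(\sqrt{n/\eta}))$.

## 6 Querying More than the Objective

An implicit learner could also query other linear forms. We show that, in the worst case, each additional form removes only one dimension from the problem. In this section examples are exact, $1\le r\le n$, and $s=n-r$.

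**Theorem 13.** Every rank-$r$ learner has ratio $\Omega(1+\sqrt{n-r}/\ln m)$.

**Proof.** If $m>e^{c_0(s+1)}$, the claim follows from $\rho\ge1$. The case $r=1$ follows from Theorem 11. Otherwise, take $a,b$ from Proposition 10 in dimension $s+1$, with $\omega=0$. Their norms have ratio $\Omega(1+\sqrt s/k)$.

Let $f=x_1$, and split $U$ into $U'\in[-1,1]^{s+1}$ and $U''\in[-1,1]^{r-1}$. Draw an $(n-1)\times(r-1)$ standard Gaussian matrix $W$, and define an instance by
$$X_1=a\cdot U',\qquad(X_2,\dots,X_n)=WU''+\delta\,(U'_2,\dots,U'_{s+1},0,\dots,0).$$
For $\delta>0$ this map is almost surely invertible: the last $r-1$ coordinates determine $U''$, and the others then determine $U'$. The optimum is $\|a\|_1$. Define a second random instance in the same way from $b$.

Fix the learner's random choices. By Gram–Schmidt, we may assume that its further forms are orthonormal vectors $w_1,\dots,w_{r-1}$ in the coordinates $x_2,\dots,x_n$. Put $g_i=W^{\mathsf T}w_i$. Given all the hidden vectors $U^{(j)}$ and $g_1,\dots,g_{i-1}$, the form $w_i$ is determined and orthogonal to the earlier forms. By rotational invariance, $g_i$ is conditionally standard Gaussian. So the square matrix $W_0$ with rows $g_i$ is standard Gaussian and independent of the hidden vectors.

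Let $z$ be the $(r-1)\times m$ array of answers, and let $z^\circ_{ij}=g_i\cdot U''^{(j)}$. Condition on $W_0$ and all the $U'^{(j)}$. Then $z^\circ$ is uniform on $\mathcal P=(W_0[-1,1]^{r-1})^m$, and
$$z^\circ=z-\delta e(z).$$
Here the entries of $e(z)$ are bounded by $\sqrt n$, and its $i$th row depends only on earlier rows of $z$. This triangular map is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

Consequently, $z$ and $z^\circ$ have the same density at all points of $\mathcal P$ whose sup-norm distance from its boundary exceeds $\delta\sqrt n$. The remaining fraction of $\mathcal P$ bounds their total variation distance, and tends to zero with $\delta$. By dominated convergence, we can choose $\delta$, independently of the learner, so that its average over $W_0$ is at most $0.05$.

The learner's view $(Y,z)$ is thus within $0.05$ of $(Y,z^\circ)$. The array $z^\circ$ is independent of $Y=(Y_1,\dots,Y_m)$, and has the same law for both instances. The laws of $Y$ are within $0.1$. So the two views are within $0.2<1/3$, and the ratio is at least $\|b\|_1/\|a\|_1$. ∎

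For the matching algorithm, we show that one matrix norm accounts for the optimum up to a multiple of the $s$ largest weights. ExtrapolatePAC controls those weights by (4). We write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values.

**Lemma 14.** Let $O$ be an $r\times n$ matrix with orthonormal rows, and let $o_1,\dots,o_n$ be its columns. For $a\ge0$, the $r\times r^2$ matrix $T_O=\sum_ia_io_i(o_i\otimes o_i)^{\mathsf T}$ satisfies
$$\|a\|_1-4\|a\|_{(s)}\le\|T_O\|_*\le\|a\|_1.$$

**Proof.** The upper bound follows from $\|o_i\|_2\le1$.

Let $P=O^{\mathsf T}O$, an orthogonal projection. The Gram matrix of the vectors $o_i\otimes o_i$ has entries $P_{ij}^2$ and row sums $P_{ii}\le1$. Its operator norm is therefore at most $1$, and so is that of $E=\sum_jo_j(o_j\otimes o_j)^{\mathsf T}$. With $q_i=1-P_{ii}$, duality gives
$$\|T_O\|_*\ge\langle T_O,E\rangle=\sum_{i,j}a_iP_{ij}^3\ge\sum_ia_i\Big(P_{ii}^3-\sum_{j\ne i}P_{ij}^2\Big)\ge\sum_ia_i(1-4q_i).$$
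Since $0\le q_i\le1$ and $\sum_iq_i=s$, we have $\sum_ia_iq_i\le\|a\|_{(s)}$. ∎

**Theorem 15.** For $m\ge Cn^5$, there is a rank-$r$ learner with ratio $O(1+\sqrt{n-r}/\ln m)$. It chooses its forms in advance and uses polynomially many real operations in $m$ and $n$.

**Proof.** Choose any $r$ independent forms that include $f$, and let $y\in\mathbb R^r$ be their values. Write $\hat{\mathbb E}$ for the sample mean, and put $\hat y=(\hat{\mathbb E}yy^{\mathsf T})^{-1/2}y$. Define the empirical cumulant
$$\widehat{\operatorname{cum}}(v_1,v_2,v_3,v_4)=\hat{\mathbb E}[v_1v_2v_3v_4]-\sum\hat{\mathbb E}[v_iv_j]\,\hat{\mathbb E}[v_{i'}v_{j'}],$$
where the sum is over the three pairings. Let $\hat T$ be the $r\times r^2$ matrix with entries
$$-\tfrac{5\sqrt3}6\,\widehat{\operatorname{cum}}(f,\hat y_{i_1},\hat y_{i_2},\hat y_{i_3}).$$
The learner returns $\tilde V=\max\{\hat V,\frac45\|\hat T\|_*\}$, where $\hat V$ is the output of ExtrapolatePAC.

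The vector $\xi=\sqrt3U$ has identity covariance. Its fourth cumulant tensor $\mathcal K$ is diagonal, with entries $-6/5$. Since its coordinates are bounded, each empirical covariance or cumulant entry has mean squared error $O(1/m)$. By Markov's inequality, with probability at least $0.9$,
$$\|\hat{\mathbb E}\xi\xi^{\mathsf T}-I\|_F+\|\hat{\mathcal K}-\mathcal K\|_F\le\eta:=Cn^2/\sqrt m.$$

Write $\hat y=\hat A\xi$. Since $\hat A(\hat{\mathbb E}\xi\xi^{\mathsf T})\hat A^{\mathsf T}=I$ and $\eta\le1/2$, the singular values of $\hat A$ lie in $[1-\eta,1+\eta]$. So $\hat A$ is within $\eta$, in operator norm, of a matrix $O$ with orthonormal rows.

By multilinearity, $\hat T$ is the contraction of $-\frac56\hat{\mathcal K}$ with $a,\hat A,\hat A,\hat A$. Likewise, $T_O$ is the contraction of $-\frac56\mathcal K$ with $a,O,O,O$. Hence
$$\|\hat T-T_O\|_*\le\sqrt n\,\|\hat T-T_O\|_F\le C\sqrt n\,\eta\|a\|_2\le V/4.$$
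On this event and that of Theorem 6, Lemma 14 gives $\tilde V\le V$. Together with (4), it also gives
$$\tfrac34V\le\|\hat T\|_*+4\|a\|_{(s)}\le C(1+\sqrt s/k)\,\tilde V.\qquad∎$$

## 7 Related Work

Earlier work bears on both our question and our methods. Within PAC-Semantics, Rader et al. [2021] bound the sample size needed for approximate validity, and Ge and Juba [2026] give lower bounds for certifying validity when violations are concealed. Neither concerns the distance from the optimum, and our results are consistent with the guarantee proved for OptimisePAC.

Endpoint estimation [Hall, 1982] studies a fixed distribution as the sample grows. In optimisation from samples [Balkanski and Singer, 2017], it is the objective that is unknown. It is well known that exponentially many random points are needed to fill out a cube [Dyer et al., 1992], and Proposition 4 is a routine estimate of that kind. With full access to the examples, parallelotopes are learnable in polynomial time [Frieze et al., 1996]. Recovering many independent components from few dimensions can take exponentially many examples [Anderson et al., 2014]. We know of no earlier bounds on the best ratio for the learners of Definition 1.

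On the side of methods, Chen et al. [2020] use the cumulants of a linear function to estimate power sums of its weights, in order to test sparsity. Barvinok [2018] extrapolates real-rooted polynomials through a conformal map, and Anari et al. [2018] approximate their largest roots from a few coefficients. Both obtain square-root savings, and Section 4 follows Barvinok's idea. Damping by the Jackson kernel is standard [Weiße et al., 2006].

Moment matching is a standard route to lower bounds for nonsmooth functionals [Cai and Low, 2011] and to closeness of independent sums [Daskalakis and Papadimitriou, 2015]. The topological approach behind Lemma 7 comes from Kane [2015]; see also Gilboa and Peled [2017]. The use of rotational invariance against adaptive queries is familiar from matrix–vector lower bounds [Simchowitz et al., 2018]. Flattened cumulant tensors are a standard tool of independent component analysis [De Lathauwer et al., 2007].

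## 8 Conclusion

For uniform examples from centred parallelotopes, we determined how accurately the optimum can be found by querying only the objective. While the best ratio remains large, OptimisePAC can be improved by a factor of order $\sqrt{\ln\min\{m,1/\omega\}}$, and by no more. For exact examples and $m\ge Cn^5$, we also determined the benefit of querying further linear forms.

Two questions remain open. Our dependence on $\omega$ uses worst-case blurring, and independent sensor noise may give a different trade-off. The hard instances of Theorem 13 are thin, and additional forms may help more on well-conditioned regions.
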